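# ON THE PENALTY UPDATE OF THE RESTARTED ERGODIC PEACEMAN-RACHFORD METHOD AND ITS ITERATION COMPLEXITY FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Restarted first-order solvers for linear programming (LP) reset the penalty parameter $\sigma$ using the ratio $\Delta_x/\Delta_y$ of the primal and dual displacements in the last inner loop. We analyze this feedback for the linearized ergodic Peaceman-Rachford (PR) method. The ratio itself is unreliable: without numerical safeguards, it can make the iterates diverge exponentially on an LP with one variable. Its direction, however, is enough for a strong guarantee. Suppose that $\sigma$ is multiplied by 4 when $\Delta_x\ge\sigma\Delta_y$ and divided by 4 otherwise, and that the inner loops have a fixed length at least a constant multiple of $\chi L^4$. Here $\chi$ is a condition number of the constraint matrix alone, and $L=\log_2(2+R/\nu)$, where $R$ is the initial distance to the solution set and $\nu$ is the sharpness of the LP. Then, on every solvable LP, the iterates converge and reach accuracy $\epsilon\le R$ within $O(L^2+\log(R/\epsilon))$ restarts. For totally unimodular LPs with rational data this gives polynomially many iterations, whereas the ratio rule and every constant penalty can need exponentially many. The proof rests on a decoupling theorem: a long ergodic PR loop approximates two independent gradient flows, one primal and one dual.

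## 1 INTRODUCTION

We consider the LP problem

$$\min_{x\in\mathbb R^n}\ \langle c,x\rangle\quad\text{s.t.}\quad A_1x=b_1,\quad A_2x\ge b_2,\quad x\in C, \tag{1}$$

where $C$ is a box, possibly unbounded. Let $A=[A_1;A_2]\in\mathbb R^{m\times n}$ be nonzero, $b=[b_1;b_2]$ and $D=\mathbb R^{m_1}\times\mathbb R^{m_2}_+$. Put
$$f(x)=\langle c,x\rangle+\delta_C(x),\qquad g(y)=-\langle b,y\rangle+\delta_D(y).$$
Problem (1) and its dual consist in minimizing the polyhedral functions

$$F(x):=f(x)+g^*(-Ax),\qquad G(y):=g(y)+f^*(A^*y). \tag{2}$$

We assume throughout that (1) has a solution. The sets $X^*$ and $Y^*$ of minimizers of $F$ and $G$ are then nonempty.

The solver EPR-LP [EPR] applies the PR method with the semi-proximal term $\lambda I-AA^*$, where $\lambda\ge\|A\|^2$, and restarts it from the ergodic average. Dividing $A$ and $b$ by $\sqrt\lambda$, we may assume that $\lambda=1$ and $\|A\|\le1$. After eliminating the dual slack, the method becomes Algorithm 1. We call an inner loop an *epoch*.

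---

**Algorithm 1** The restarted ergodic PR method

---

1: **Input:** $w_0=(x_0,y_0)\in C\times D$. Set $\sigma_0=1$.

2: **for** $r=0,1,\dots$ **do**

3: &emsp; Set $w^0=(x^0,y^0)=w_r$ and $\sigma=\sigma_r$.

4: &emsp; **for** $t=0,\dots,K_r-1$ **do**

5: &emsp;&emsp; $\bar x^t=\mathrm{Prox}_{\sigma f}(x^t+\sigma A^*y^t)$, $\quad x^{t+1}=2\bar x^t-x^t$;

6: &emsp;&emsp; $\bar y^t=\mathrm{Prox}_{g/\sigma}(y^t-Ax^{t+1}/\sigma)$, $\quad y^{t+1}=2\bar y^t-y^t$;

7: &emsp; $w_{r+1}=K_r^{-1}\sum_{t<K_r}\bar w^t$, $\quad\Delta_x=\|x_{r+1}-x_r\|$, $\quad\Delta_y=\|y_{r+1}-y_r\|$;

8: &emsp; Compute $\sigma_{r+1}$ from $\sigma_r,\Delta_x,\Delta_y$.

---

Apart from numerical safeguards, EPR-LP uses the *ratio rule*

$$\sigma_{r+1}=\Delta_x/\Delta_y. \tag{3}$$

The same ratio drives HPR-LP (Chen et al., 2025) and, after smoothing, PDLP (Applegate et al., 2021). It is motivated as an estimate of the penalty that minimizes a complexity bound, and solvers guard against its extreme values (Lin et al., 2026). Classical convergence proofs for varying penalties assume summable changes (He et al., 2000; Goldstein et al., 2013). They neither apply to (3) nor show a gain over a constant penalty.

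With a constant penalty, restarted methods converge linearly at a rate governed by a Hoffman constant that involves $b$ and $c$ (Applegate et al., 2023). Even for totally unimodular matrices, the resulting bound is linear in the magnitude of the data (Hinder, 2024). Cole et al. (2024) obtain a logarithmic dependence on the data and a cubic dependence on a circuit imbalance measure. Their method has an outer loop that rounds costs and fixes variables.

We show that the feedback already present in the solvers can also make the dependence on the data logarithmic. It suffices to keep its direction, which gives the *sign rule*

$$\sigma_{r+1}=\begin{cases}4\sigma_r,&\Delta_x\ge\sigma_r\Delta_y,\\ \sigma_r/4,&\text{otherwise.}\end{cases} \tag{4}$$

Changing a penalty by a fixed factor goes back at least to the residual balancing of He et al. (2000), which uses a different test. Our bounds involve the matrix through

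$$\chi:=\max\{\|B^{-1}\| : B\text{ is a nonsingular square submatrix of }A\}\ \ge 1.$$

Our contributions are as follows.

- An epoch of length $K\ge\chi$ follows the averaged gradient flows of $F$ and $G$. The error is $O((\chi/K)^{1/4})$ times the size of an optimality certificate at its starting point (Theorem 2.1).
- With rule (4) and a fixed epoch length of order $\chi L^4$, Algorithm 1 solves (1) to accuracy $\epsilon\le R$ in $O(\chi L^4(L^2+\log(R/\epsilon)))$ iterations, with $L$ and $R$ as in (6). No nondegeneracy is assumed and no bounds are imposed on $\sigma_r$ (Theorem 3.1).
- Rule (3) can move too far or too little. Without safeguards it can diverge, both under the restart criteria of EPR-LP and for every fixed epoch length $K\ge5$ (Theorem 3.2). With or without safeguards, it can need a number of iterations exponential in the input size (Proposition 3.2).

Section 2 develops the decoupling theorem, Section 3 treats the two rules, and Section 4 concludes. The proofs are in the appendices.

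**Notation.** We write $\|(x,y)\|_\sigma^2=\|x\|^2/\sigma+\sigma\|y\|^2$. The dual norm is $\|\cdot\|_{1/\sigma}$. The $\varepsilon$-subdifferential is $\partial_\varepsilon$. The symbols $\gamma,\gamma_1,\gamma_2\ge1$ denote absolute constants, and $\lesssim$ hides an absolute constant.

## 2 DECOUPLING PROPERTIES OF AN ERGODIC PR EPOCH

We first convert approximate saddle points into approximate subgradients of the duality gap $H(x,y):=F(x)+G(y)$. We then compare an epoch with the gradient flow of $H$.

### 2.1 FROM THE SADDLE PROBLEM TO THE DUALITY GAP

Let $\ell(x,y)=f(x)-\langle y,Ax\rangle-g(y)$. For $w,w'\in C\times D$, put $\Gamma(w,w')=\ell(x,y')-\ell(x',y)$. This function is antisymmetric and convex in $w$.

**Definition 2.1.** *A pair $(v,\varepsilon)$, with $v=(q,p)\in\mathbb R^n\times\mathbb R^m$, is a certificate for $w\in C\times D$ if*
$$\Gamma(w,w')\le\langle v,w-w'\rangle+\varepsilon\qquad\forall w'\in C\times D.$$
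*Given $K$ and $\sigma$, it has size at most $\mu$ if $K\|v\|_{1/\sigma}\le\mu$ and $K\varepsilon\le\mu^2$.*

The next lemma is an a posteriori form of [EPR, Proposition 2.2].

**Lemma 2.1.** *If an epoch with parameters $K,\sigma$ maps $w$ to $w^+$, then $w^+$ has a certificate of size at most $2\|w^+-w\|_\sigma$.*

The point $w^+$ is usually infeasible, in which case $H(w^+)=+\infty$. A small correction repairs this.

**Proposition 2.1.** *If $((q,p),\varepsilon)$ is a certificate for $w$, then there is a point $w^\circ=(x^\circ,y^\circ)$ with*
$$\|x^\circ-x\|\le\chi\|p\|,\qquad\|y^\circ-y\|\le\chi\|q\|,\qquad(q,p)\in\partial_\varepsilon H(w^\circ).$$

The proof uses the conformal decomposition behind classical proximity theorems (Cook et al., 1986; Hochbaum & Shanthikumar, 1990), which is also central in Cole et al. (2024).

### 2.2 COMPARISON WITH TWO GRADIENT FLOWS

We use the following facts (Brézis, 1973, Chapter III). For a proper polyhedral convex function $F$ and $x\in\operatorname{dom}F$, there is a unique Lipschitz curve $S_tx$ starting at $x$ with $-\frac{d}{dt}S_tx\in\partial F(S_tx)$ almost everywhere. Each $S_t$ is nonexpansive, and $F(x)-F(S_tx)=\int_0^t\|\frac{d}{ds}S_sx\|^2ds$.

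Define the averaged flow
$$\Phi^F_\tau(x):=\frac1\tau\int_0^\tau S_t\big(\Pi_{\operatorname{dom}F}(x)\big)\,dt .$$
It is nonexpansive, takes values in $\operatorname{dom}F$, and fixes the minimizers of $F$.

**Theorem 2.1.** *Let $K\ge\chi$ and $\sigma>0$. Suppose that $w=(x,y)$ has a certificate of size at most $\mu$. Then the output $w^+$ of the epoch started at $w$ satisfies $\|w^+-w\|_\sigma\le\gamma_1\mu$ and*
$$\big\|w^+-\big(\Phi^F_{2K\sigma}(x),\ \Phi^G_{2K/\sigma}(y)\big)\big\|_\sigma\le\gamma_1(\chi/K)^{1/4}\mu. \tag{5}$$

**Remark 2.1.** Thus $\sigma$ divides time between two separate minimization problems. While the active set is fixed, the primal-dual hybrid gradient method splits into a rotation and a translation (Liu & Lu, 2024). Estimate (5) holds across any number of changes of the active set, even though the PR method does not damp its rotations.

## 3 UPDATE RULES FOR $\sigma$

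### 3.1 ITERATION COMPLEXITY OF THE SIGN RULE

Assume that $w_0$ is not a solution. By Hoffman's bound, there is $\nu>0$ such that
$$F(x)-\min F\ge\nu\operatorname{dist}(x,X^*),\qquad G(y)-\min G\ge\nu\operatorname{dist}(y,Y^*)$$
for all $x,y$. Decreasing $\nu$ if necessary, we set

$$R:=\operatorname{dist}(w_0,X^*\times Y^*)\ge\nu,\qquad L:=\log_2(2+R/\nu). \tag{6}$$

To measure the progress still available to $F$ on the time scale $\tau$, define
$$E_F(x,\tau):=F(x)-\min_{x'}\Big\{F(x')+\frac{\|x'-x\|^2}{2\tau}\Big\},\qquad
\Psi_F(x,\tau):=\inf_{x'\in\operatorname{dom}F}\Big\{\sqrt{E_F(x',\tau)}+\frac{2\|x-x'\|}{\sqrt\tau}\Big\}.$$

**Lemma 3.1.** *For every proper polyhedral convex $F$, every $x$ and every $\tau>0$:*

*(a) $\Psi_F(\cdot,\tau)$ is $2/\sqrt\tau$-Lipschitz, and $\Psi_F(x,4\tau)\le2\Psi_F(x,\tau)$;*

*(b) $\Psi_F(\Phi^F_{\tau'}x,\tau)\le\Psi_F(x,\tau)$ for $0<\tau'\le\tau$;*

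*(c) $\|\Phi^F_\tau x-x\|/\sqrt\tau\le\sqrt{7/6}\,\Psi_F(x,\tau)$;*

*(d) $\Psi_F(\Phi^F_\tau x,\tau/4)\le\sqrt{2/3}\,\|\Phi^F_\tau x-x\|/\sqrt\tau$.*

Under rule (4), $\sigma_r=4^{j_r}$ for a walk $j_r$ on the integers with steps $\pm1$. Let edge $i$ join $i$ and $i+1$, and let $e_r$ be the edge crossed at the end of epoch $r$. Define
$$m_r:=\max\big\{\|x_{r+1}-x_r\|/\sqrt{\sigma_r},\ \sqrt{\sigma_r}\,\|y_{r+1}-y_r\|\big\}.$$

The comparison in (4) lets us combine (c) for one variable with (d) for the other. Each crossing of an edge then gains the factor $\theta:=\sqrt{7/9}$.

**Proposition 3.1.** *Use rule (4) with $K_r=K\ge\chi$, and put $\delta:=6\gamma_1(\chi/K)^{1/4}$. Then $m_0\le\gamma_2R$. If $r\ge1$ and $e_r$ occurs $N$ times among $e_1,\dots,e_r$, then*
$$m_r\le\gamma_2R\,\theta^{N-1}(1+36\delta)^r .$$

Sharpness confines the walk to $O(L)$ edges until a final contracting phase begins. This yields the main theorem.

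**Theorem 3.1.** *Run Algorithm 1 with rule (4) and $K_r=K\ge\gamma\chi L^4$. Then $w_r$ converges to a point $w^*\in X^*\times Y^*$, and*
$$\|w_r-w^*\|\le R\,2^{-(r-\gamma L^2)}\qquad\forall r\ge\gamma L^2 .$$
*In particular, with $K=\lceil\gamma\chi L^4\rceil$, accuracy $\epsilon\le R$ is reached within $O\big(\chi L^4(L^2+\log(R/\epsilon))\big)$ iterations.*

**Corollary 3.1.** *Suppose that the data are rational, the matrix is totally unimodular before normalization, $\lambda=mn$, and $w_0=(\Pi_C(0),0)$. Then this iteration count is polynomial in the input size and $\log(1/\epsilon)$.*

Indeed, the inverses of the original square submatrices have entries in $\{0,\pm1\}$, so $\chi\le m\sqrt{mn}$. Cramer's rule bounds $L$ and $\log R$ by polynomials in the input size.

**Remark 3.1.** Knowledge of $\chi$ and $L$ can be avoided at a polynomial cost. For $K=2,4,8,\dots$, run $\lceil\sqrt K\rceil$ epochs from $w_0$. By Theorem 3.1, the outputs of these runs have accuracy $\epsilon$ after a total of $O\big((\chi L^4+\log^2(R/\epsilon))^{3/2}\big)$ iterations.

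### 3.2 FAILURE OF THE RATIO RULE

We recall the restart criteria of [EPR, Section 3.1]. Let $\widetilde R_t^2$ be the squared primal infeasibility divided by $\sigma$, plus $\sigma$ times the squared dual infeasibility, at the average of the first $t$ iterates of an epoch. Let $k$ be the total iteration count. The epoch ends at the first $t$ such that

$$\widetilde R_t\le0.2\widetilde R_1,\quad\text{or}\quad\big(t\ge2,\ \widetilde R_{t-1}\le0.6\widetilde R_1,\ \widetilde R_t>\widetilde R_{t-1}\big),\quad\text{or}\quad t\ge0.2k. \tag{7}$$

The safeguards in [EPR, Appendix E] reset $\sigma$ to 1 when a displacement or the ratio of the infeasibilities is extreme.

**Theorem 3.2.** *Apply Algorithm 1 with rule (3), no safeguards and $w_0=0$ to*
$$\min\{cx : ax=b,\ x\in\mathbb R\},\qquad 1/5<a<1 .$$

*(a) With the criteria (7), there are data $(a,b,c)$ for which all updates are well defined and $\|w_r\|$ grows exponentially along a subsequence.*

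*(b) For every fixed epoch length $K\ge5$, the same happens on a nonempty open set of data $(a,b,c)$.*

These problems have $\chi<5$ and admit $\nu=R$. For all large $K$, the sign rule therefore converges on the instances in (b). The next example shows that the ratio can also be too passive.

**Proposition 3.2.** *For an integer $\Omega\ge4$, consider the totally unimodular problem*
$$\min\{-x_1+\Omega x_2 : x_2=1,\ 0\le x_1\le\Omega,\ x_2\ge0\}$$
*with $\lambda=1$ and $w_0=0$. Use any epoch lengths, and either any constant penalty or rule (3), with or without the safeguards. Then every average computed in the first $\Omega/4$ iterations is at distance at least $\Omega/2$ from the solution. Theorem 3.1 gives distance at most 1 after $O(\log^6\Omega)$ iterations.*

## 4 CONCLUSION

Long ergodic PR epochs separate an LP into a primal and a dual gradient flow. The direction of the displacement update shares time between the two flows well enough to make the dependence on sharpness polylogarithmic. The magnitude of the update can cause divergence or stagnation.

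Theorem 3.1 concerns a fixed epoch length and does not cover the criteria (7). Its constants and the power of $L$ have not been optimized, and we report no numerical experiments. Theorem 3.2 does not decide whether EPR-LP with its safeguards always converges.

## REFERENCES

[EPR] On the ergodic convergence properties of the Peaceman-Rachford method and their applications in solving linear programming. Manuscript.

D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. *NeurIPS*, 2021.

D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.

H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. On the relationships among GPU-accelerated first-order methods for solving linear programming. arXiv:2509.23903, 2025.

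R. Cole, C. Hertrich, Y. Tao, and L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959, version of 2024.

W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.*, 1986.

T. Goldstein, M. Li, X. Yuan, E. Esser, and R. Baraniuk. Adaptive primal-dual hybrid gradient methods for saddle-point problems. arXiv:1305.0546, 2013.

B. S. He, H. Yang, and S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 2000.

O. Hinder. Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. *Oper. Res. Lett.*, 2024.

D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 1990.

Z. Lin, Z. Xiong, D. Ge, and Y. Ye. A technical note on the implementation and use of PDCS. arXiv:2603.15504, 2026.

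T. Liu and H. Lu. A new crossover algorithm for LP inspired by the spiral dynamic of PDHG. Preprint, 2024.

# A PROOFS FOR SECTION 2

The substitution $(x,y)\mapsto(x/\sqrt\sigma,\sqrt\sigma\,y)$ leaves $A$ unchanged and reduces Lemma 2.1 and Theorem 2.1 to the case $\sigma=1$. We assume this case below.

## A.1 PROOF OF LEMMA 2.1

*Proof.* Let $\mathcal M=\begin{bmatrix}I&A^*\\A&I\end{bmatrix}$, so that $0\preceq\mathcal M\preceq2I$. By the optimality conditions of the two proximal steps, $(\mathcal M(w^t-\bar w^t),0)$ is a certificate for $\bar w^t$. Equivalently,
$$4\Gamma(\bar w^t,w')\le\|w^t-w'\|_{\mathcal M}^2-\|w^{t+1}-w'\|_{\mathcal M}^2. \tag{8}$$
Averaging over $t<K$ shows that $w^+$ has the certificate
$$v=\frac{\mathcal M(w^0-w^K)}{2K},\qquad\varepsilon=\frac{\|w^0-w^+\|^2_{\mathcal M}-\|w^K-w^+\|^2_{\mathcal M}}{4K}.$$
Testing with $w'=w^+$ gives $\varepsilon\ge0$, so $\|w^0-w^K\|_{\mathcal M}\le2\|w^0-w^+\|_{\mathcal M}$. Hence $K\|v\|\le2\|w^0-w^+\|$ and $K\varepsilon\le\|w^0-w^+\|^2/2$. $\square$

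## A.2 PROOF OF PROPOSITION 2.1

*Proof.* Define the perturbed objectives
$$\widetilde F(x')=f(x')-\langle q,x'\rangle+g^*(p-Ax'),\qquad\widetilde G(y')=g(y')-\langle p,y'\rangle+f^*(q+A^*y').$$
Fenchel's inequality gives $\widetilde F(x')+\widetilde G(y')\ge0$ for all $x',y'$. Taking the supremum over $w'$ in Definition 2.1 gives $\widetilde F(x)+\widetilde G(y)\le\varepsilon$.

Fix $w'\in\operatorname{dom}H$, and put $h=x'-x$ and $s=Ah+p$. Consider the polyhedron of pairs $(d,s')$ with $s'=Ad+p$ in which each coordinate is zero or has the sign of the corresponding coordinate of $(h,s)$. It is pointed and contains $(h,s)$. Thus $(h,s)$ is the sum of a convex combination $(d,s')$ of vertices and a recession direction. In particular, each coordinate of $(d,s')$ lies between zero and the corresponding coordinate of $(h,s)$.

Each vertex is a basic solution for the matrix $[A,-I]$. Its $d$-part is zero or consists of $-B^{-1}p_J$ padded with zeros, where $B$ is a nonsingular square submatrix of $A$ with row set $J$. Therefore $\|d\|\le\chi\|p\|$.

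The points $x+d$ and $x'-d$ lie coordinatewise between $x$ and $x'$ and have sum $x+x'$. The points $-A(x+d)$ and $p-A(x'-d)$ are related in the same way to $p-Ax$ and $-Ax'$. Since $f$ and $g^*$ are separable and convex,
$$F(x+d)-\langle q,x+d\rangle+\widetilde F(x'-d)\le F(x')-\langle q,x'\rangle+\widetilde F(x).$$
The same argument with $h=y'-y$ and $s=A^*h-q$ gives $d'$ with $\|d'\|\le\chi\|q\|$ and the corresponding inequality for $G$. Adding the two inequalities, with $v=(q,p)$, we obtain
$$H(w+(d,d'))-\langle v,w+(d,d')\rangle\le H(w')-\langle v,w'\rangle+\varepsilon .$$

Let $w^\circ$ minimize $H-\langle v,\cdot\rangle$ over the product of the closed balls of radii $\chi\|p\|$ and $\chi\|q\|$ about $x$ and $y$. The last inequality then holds with $w^\circ$ on the left for every $w'$. This means that $v\in\partial_\varepsilon H(w^\circ)$. $\square$

## A.3 PROOF OF THEOREM 2.1

*Proof.* For the analysis, continue the PR iteration beyond $K$. Let $(v,\varepsilon)$ be the given certificate, and define
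$$d^t=\bar x^t-x^t,\qquad\xi^t=(\bar x^t,\ y^t-Ad^t),\qquad\kappa^t=\|d^t\|^2-\|Ad^t\|^2\ge0,\qquad\Lambda_t=\|w^t-w^0\|_{\mathcal M}.$$

**Step 1: short-time displacements.** Adding the one-step certificates of two PR trajectories shows that the PR map is nonexpansive in $\|\cdot\|_{\mathcal M}$. The points $\bar w^t$ and $\xi^t$ are Lipschitz functions of $\mathcal Mw^t=(x^t+A^*y^t,\ y^t+Ax^t)$, with absolute constants. Consequently,
$$\|\bar w^t-\bar w^s\|+\|\xi^t-\xi^s\|\lesssim\Lambda_{|t-s|},\qquad\kappa^t+\|\bar w^t-\xi^t\|^2=\|w^t-\bar w^t\|_{\mathcal M}^2\le\Lambda_1^2/4. \tag{9}$$

The certificate implies $q+A^*y\in\partial_\varepsilon f(x)$ and $p-Ax\in\partial_\varepsilon g(y)$. Recall that $u\in\partial_\varepsilon f(x)$ implies $\|x-\mathrm{Prox}_f(x+u)\|\le\sqrt\varepsilon$ [EPR, Lemma D.1]. Hence $\|\bar w^0-w\|\lesssim\|v\|+\sqrt\varepsilon\lesssim\mu/\sqrt K$. Now (8) with $w'=w$ gives
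$$\Lambda_{t+1}^2-\Lambda_t^2\le4\Gamma(w,\bar w^t)\le4\|v\|\,\|\bar w^t-w\|+4\varepsilon\lesssim(\mu\Lambda_t+\mu^2)/K .$$
Summing and solving the resulting quadratic inequality for $\max_{s\le t}\Lambda_s$ yields
$$\Lambda_t\lesssim\mu\sqrt{t/K}\qquad(t\le K). \tag{10}$$
In particular, $\|w^+-w\|\lesssim\mu$.

**Step 2: a Euclidean form of (8).** We use the modified energy familiar from leapfrog schemes. Fix $w'\in C\times D$ and write $\Gamma((x'',y''),w')=\varphi(x'')+\psi(y'')$, where $\varphi=\ell(\cdot,y')-\ell(x',y')$ and $\psi=\ell(x',y')-\ell(x',\cdot)$. Put $a^t=x^t-x'$, $\bar a^t=\bar x^t-x'$ and $\beta^t=y^t-y'$. Note that
$$a^{t+1}=\bar a^t+d^t=\bar a^{t+1}-d^{t+1}.$$
The proximal steps give $\varphi(\bar x^t)\le\langle A^*\beta^t-d^t,\bar a^t\rangle$ and $\psi(\bar y^t)\le\langle y^t-\bar y^t-Aa^{t+1},\bar y^t-y'\rangle$. Thus
$$\begin{aligned}
2\varphi(\bar x^t)&\le\|\bar a^t\|^2+\|d^t\|^2-\|a^{t+1}\|^2+2\langle\beta^t,A\bar a^t\rangle,\\
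4\psi(\bar y^t)&\le\|\beta^t\|^2-\|\beta^{t+1}\|^2-2\langle\beta^t+\beta^{t+1},Aa^{t+1}\rangle,\\
2\varphi(\bar x^{t+1})&\le\|a^{t+1}\|^2-\|\bar a^{t+1}\|^2-\|d^{t+1}\|^2+2\langle\beta^{t+1},A\bar a^{t+1}\rangle .
\end{aligned}$$
Adding these inequalities gives
$$2\varphi(\bar x^t)+4\psi(\bar y^t)+2\varphi(\bar x^{t+1})\le\|\xi^t-w'\|^2+\kappa^t-\|\xi^{t+1}-w'\|^2-\kappa^{t+1}. \tag{11}$$

**Step 3: sliding averages.** Let $W=\lceil\sqrt{\chi K}\rceil\le K$ and $\omega=\mu\sqrt{W/K}$. With all sums taken over $t\le s<t+W$, define
$$\zeta^t=\frac1W\sum\xi^s,\qquad\hat w^t=\frac1W\sum\Big(\frac{\bar x^s+\bar x^{s+1}}2,\ \bar y^s\Big),\qquad V^t=\frac1W\sum\big(\|\xi^s-\zeta^t\|^2+\kappa^s\big).$$
Put $v^t=(\zeta^t-\zeta^{t+1})/2=(\xi^t-\xi^{t+W})/(2W)$. By (9) and (10),
$$\|v^t\|\lesssim\omega/W,\qquad0\le V^t\lesssim\omega^2,\qquad\|\bar w^t-\zeta^t\|\lesssim\omega .$$

Averaging (11) over the window gives
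$$\Gamma(\hat w^t,w')\le\Big\langle v^t,\frac{\zeta^t+\zeta^{t+1}}2-w'\Big\rangle+\frac{V^t-V^{t+1}}4 .$$
Since $d^s+d^{s+1}=\bar x^{s+1}-\bar x^s$, we have $\hat w^t-(\zeta^t+\zeta^{t+1})/2=(0,-Av^t_x)$, where $v_x^t$ is the first block of $v^t$. This vector has norm at most $\|v^t\|$. So $\hat w^t$ has the certificate $(v^t,\varepsilon^t)$ with
$$\varepsilon^t=(V^t-V^{t+1})/4+\|v^t\|^2 .$$

Let $\zeta(\tau)$ interpolate the $\zeta^t$ linearly. By Proposition 2.1, there is a point $\tilde w^t$ such that
$$v^t\in\partial_{\varepsilon^t}H(\tilde w^t),\qquad\|\zeta(\tau)-\tilde w^t\|\le(\chi+2)\|v^t\|\quad(t\le\tau\le t+1). \tag{12}$$

**Step 4: comparison with the flow.** Apply Proposition 2.1 to $w$ to obtain $w^\circ$ with $\|w^\circ-w\|\le\chi\mu/K$ and $v\in\partial_\varepsilon H(w^\circ)$. Let $z(0)=w^\circ$ and $\dot z=-2u$ with $u\in\partial H(z)$. Then
$$2\int_0^K\|u\|^2=H(z(0))-H(z(K))\le\varepsilon+2\|v\|\int_0^K\|u\|\le\varepsilon+K\|v\|^2+\int_0^K\|u\|^2,$$
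so $\int_0^K\|u\|^2\le2\mu^2/K$.

By (12), $\langle v^t-u,\tilde w^t-z\rangle\ge-\varepsilon^t$. Hence, almost everywhere on $[t,t+1]$,
$$\frac d{d\tau}\|\zeta-z\|^2=-4\langle v^t-u,\zeta-z\rangle\le V^t-V^{t+1}+4\|v^t\|^2+4(\chi+2)\|v^t\|\,\|v^t-u\| .$$
The terms in $V$ telescope, and $\|\zeta(0)-z(0)\|\lesssim\omega+\chi\mu/K$. Integration gives
$$\sup_{\tau\le K}\|\zeta(\tau)-z(\tau)\|^2\lesssim\omega^2+\frac{\chi K\omega^2}{W^2}+\frac{\chi\mu^2}K\lesssim\mu^2\sqrt{\chi/K}.$$

Thus $w^+$ is within $O((\chi/K)^{1/4}\mu)$ of $K^{-1}\int_0^Kz$. Because $H(x,y)=F(x)+G(y)$, this average equals $(\Phi^F_{2K}x^\circ,\Phi^G_{2K}y^\circ)$. Replacing $w^\circ$ by $w$ changes it by at most $\chi\mu/K$. $\square$

# B PROOFS FOR SECTION 3.1

## B.1 PROOF OF LEMMA 3.1

*Proof.* We drop the index $F$. For $x\in\operatorname{dom}F$,
$$E(x,\tau)=\min\{\varepsilon+\tau\|q\|^2/2 : q\in\partial_\varepsilon F(x)\}. \tag{13}$$
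The minimum is attained at $q=(x-\mathrm{Prox}_{\tau F}(x))/\tau$. Formula (13) gives $E(x,4\tau)\le4E(x,\tau)$, and (a) follows.

Take $x\in\operatorname{dom}F$ and the minimizing pair $(q,\varepsilon)$ in (13). Let $h$ be $F-\langle q,\cdot\rangle$ minus its minimum value. Then $h(x)=\varepsilon$ and $h(x-\tau q)=0$, so $h(x-tq)\le(1-t/\tau)\varepsilon$ for $0\le t\le\tau$. The derivative of $N(t)=S_tx-(x-tq)$ lies in $-\partial h(S_tx)$. Hence $\frac12\frac d{dt}\|N\|^2\le h(x-tq)-h(S_tx)$, and
$$\tfrac12\|N(t)\|^2+\int_0^th(S_sx)\,ds\le\varepsilon\Big(t-\frac{t^2}{2\tau}\Big)\qquad(t\le\tau).$$

Jensen's inequality gives $h(\Phi_{\tau'}x)\le\varepsilon$ for $\tau'\le\tau$. So $E(\Phi_{\tau'}x,\tau)\le E(x,\tau)$ by (13). The mean of $\|N\|^2$ over $[0,\tau]$ is at most $2\varepsilon\tau/3$. By the Cauchy–Schwarz inequality,
$$\|\Phi_\tau x-x\|\le\tau\|q\|/2+\sqrt{2\varepsilon\tau/3}\le\sqrt{7\tau E(x,\tau)/6}.$$
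Apply these two bounds at the points $x'$ in the definition of $\Psi$. Since $\Phi$ is nonexpansive, we obtain (b) and (c) for every $x$.

For (d) we may assume $x\in\operatorname{dom}F$, because projecting $x$ preserves $\Phi_\tau x$ and does not increase $\|\Phi_\tau x-x\|$. Put $a=\Phi_\tau x-x$ and $a'=S_\tau x-x$. Integrating $\frac12\frac d{dt}\|S_tx-x'\|^2\le F(x')-F(S_tx)$ and using Jensen's inequality gives
$$-a'/\tau\in\partial_\varepsilon F(\Phi_\tau x),\qquad\varepsilon=\big(\langle a,a'\rangle-\|a'\|^2/2\big)/\tau .$$
By (13), $\tau E(\Phi_\tau x,\tau/4)\le\langle a,a'\rangle-\frac38\|a'\|^2\le\frac23\|a\|^2$. $\square$

## B.2 PROOF OF PROPOSITION 3.1

*Proof.* Changing $\sigma$ by a factor of 4 changes $\|\cdot\|_{1/\sigma}$ by a factor of at most 2. By Lemma 2.1, for $r\ge1$ the point $w_r$ has a certificate of size at most $6m_{r-1}$ with respect to $\sigma_r$. Put $\mathsf F=2KF$ and $\mathsf G=2KG$. Theorem 2.1 gives
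$$\frac{\|x_{r+1}-\Phi^{\mathsf F}_{\sigma_r}x_r\|}{\sqrt{\sigma_r}}\le\delta m_{r-1},\qquad\sqrt{\sigma_r}\,\|y_{r+1}-\Phi^{\mathsf G}_{1/\sigma_r}y_r\|\le\delta m_{r-1},\qquad m_r\le6\gamma_1m_{r-1}. \tag{14}$$

**Step 1: one potential for each edge.** Define
$$P_i(r)=\begin{cases}\Psi_{\mathsf F}(x_r,4^i),&i\ge j_r,\\ \Psi_{\mathsf G}(y_r,4^{-i-1}),&i<j_r,\end{cases}\qquad n_i(r)=\operatorname{dist}(j_r,\{i,i+1\}).$$
If $i\ne e_r$, the same case applies at times $r$ and $r+1$, and the time scale in $P_i$ is at least the step of the corresponding flow. Lemma 3.1(a),(b) and (14) give
$$P_i(r+1)\le P_i(r)+2\delta m_{r-1}2^{-n_i(r)}.$$

Now let $i=e_r$, and suppose that the step is upward. Then $i=j_r$, and (4) implies that $m_r$ equals the weighted primal displacement. Lemma 3.1(c) gives
$$m_r\le\sqrt{7/6}\,P_i(r)+\delta m_{r-1}. \tag{15}$$
The weighted dual displacement is at most $m_r$. So Lemma 3.1(a),(d) give
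$$P_i(r+1)=\Psi_{\mathsf G}\big(y_{r+1},\tfrac1{4\sigma_r}\big)\le\sqrt{2/3}\,(m_r+\delta m_{r-1})+4\delta m_{r-1}\le\theta P_i(r)+6\delta m_{r-1}.$$
A downward step gives the same inequalities, with $x$ and $y$ exchanged.

Set $U_i(r)=P_i(r)+8\delta m_{r-1}2^{-n_i(r)}$ and $\eta=18\delta$. By (15), $m_r\le1.1\,U_{e_r}(r)$. Using $6\le8\theta$ and $n_i(r+1)\ge|i-e_r|-1$, we obtain
$$U_i(r+1)\le\theta^{\mathbf 1[i=e_r]}\,U_i(r)+\eta\,2^{-|i-e_r|}\,U_{e_r}(r). \tag{16}$$
In particular, $\sup_iU_i$ grows by a factor of at most $1+\eta$ per epoch.

**Step 2: initial values.** Let $w'$ be the solution nearest to $w_0$. The nonexpansiveness and Lipschitz properties used in (9) give $\|w_1-w'\|\lesssim R$, and hence $m_0\lesssim R$. Apply Proposition 2.1 to the certificate $(v,\varepsilon)$ of $w_1$. We get $w^\circ$ with $\|w^\circ-w_1\|\lesssim R$ and
$$2KH(w^\circ)\le2K\big(\|v\|\,\|w^\circ-w'\|+\varepsilon\big)\lesssim R^2.$$
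We have $E_{\mathsf F}\le\mathsf F-\min\mathsf F$, and likewise for $\mathsf G$. Also $\min F+\min G=0$, and all time scales in $P_i(1)$ are at least $1/4$. Therefore $\sup_iU_i(1)\lesssim R$.

**Step 3: consecutive crossings.** Suppose that edge $i$ is crossed in epochs $s$ and $s'>s$, with $s\ge1$, and not in between. By symmetry, assume that the first crossing is downward. Then $e_r\le i$ for $s\le r<s'$. Put
$$Q(r)=\sup_{i'\le i}2^{i'-i}U_{i'}(r).$$
At time $s$, all edges $i'\le i$ carry the dual potential. So Lemma 3.1(a) gives $Q(s)=U_i(s)$. By (16), $Q(r+1)\le(1+\eta)Q(r)$ for $s\le r<s'$. Using (16) again,
$$U_i(s')\le\theta U_i(s)+\eta\sum_{r=s}^{s'-1}Q(r)\le\big(\theta+(1+\eta)^{s'-s}-1\big)U_i(s)\le\theta(1+2\eta)^{s'-s}U_i(s).$$
The last inequality follows from the binomial expansion and $\theta\ge1/2$.

At the first crossing of $e_r$, say in epoch $s$, Steps 1 and 2 give $U_{e_r}(s)\lesssim R(1+\eta)^s$. Multiplying over the next $N-1$ crossings and using $m_r\le1.1\,U_{e_r}(r)$ completes the proof. $\square$

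## B.3 PROOF OF THEOREM 3.1

*Proof.* Let $Z=\lceil2L+\log_2\gamma_2\rceil$ and $T=150Z^2$. Since $\delta\le6\gamma_1\gamma^{-1/4}/L$ and $T\lesssim L^2$, a large enough $\gamma$ ensures
$$T+1\le\gamma L^2,\qquad(1+36\delta)^T\le2^L,\qquad18\gamma_1\delta\le\tfrac14,\qquad78\chi/K\le\delta,\qquad K\ge12 .$$
As $R\le\nu2^L$, Proposition 3.1 gives $m_0\le\nu2^Z$ and
$$m_r\le\nu2^Z\theta^{N-1}\qquad(1\le r\le T), \tag{17}$$
where $N$ counts the occurrences of $e_r$ among $e_1,\dots,e_r$.

**Step 1: sharpness.** Let $r\ge1$, and suppose that $m_{r-1}\le\nu\sqrt{\sigma_r}$. The certificate of $w_r$ then satisfies
$$\|q\|\le6\nu/K\le\nu/2,\qquad\|p\|\le6m_{r-1}\sqrt{\sigma_r}/K,\qquad\varepsilon\le36m_{r-1}^2/K .$$
Proposition 2.1 gives $q\in\partial_\varepsilon F(x^\circ)$, so $\nu\operatorname{dist}(x^\circ,X^*)\le\|q\|\operatorname{dist}(x^\circ,X^*)+\varepsilon$. Hence
$$\operatorname{dist}(x_r,X^*)\le2\varepsilon/\nu+\chi\|p\|\le\delta m_{r-1}\sqrt{\sigma_r}.$$
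The averaged flow moves $x_r$ by at most twice this distance. Together with (14) and the symmetric argument for $y$, this gives
$$\begin{aligned}
m_{r-1}\le\nu2^{j_r}&\ \Longrightarrow\ \|x_{r+1}-x_r\|/\sqrt{\sigma_r}\le3\delta m_{r-1},\\
m_{r-1}\le\nu2^{-j_r}&\ \Longrightarrow\ \sqrt{\sigma_r}\,\|y_{r+1}-y_r\|\le3\delta m_{r-1}.
\end{aligned} \tag{18}$$

**Step 2: the final phase.** Put $\pi_r=2^{|j_r|}m_{r-1}$, and call $r$ *terminal* if $\pi_r\le\nu$. For such $r$, both lines of (18) apply, so $m_r\le m_{r-1}/4$. Thus
$$\pi_{r+1}\le\pi_r/2,\qquad\|w_{r+1}-w_r\|\le\pi_r/2,\qquad\operatorname{dist}(w_r,X^*\times Y^*)\le\pi_r .$$
If $r_0$ is terminal, it follows that $w_r$ converges to a solution $w^*$, with $\|w_r-w^*\|\le\nu2^{r_0-r}$ for $r\ge r_0$. It remains to find a terminal index $r_0\le T+1$.

**Step 3: the walk stays in a bounded range.** Suppose that $|j_r|<3Z$ for all $r\le T+1$. Fewer than $6Z$ edges are available, so one of them is crossed at least $25Z$ times in epochs $1,\dots,T$. Since $\theta^6<1/2$, (17) gives $m_r\le\nu2^{-3Z}$ at its last crossing $r$. Hence $r+1$ is terminal.

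**Step 4: the walk leaves this range.** Otherwise, by symmetry, $j_r=3Z$ for some $r\le T+1$. Let $s<r$ be the last index with $j_s=Z$. For $s\le k<r$, we have $m_{k-1}\le\nu2^Z\le\nu2^{j_k}$.

In an upward epoch $k$ of this range, $m_k$ is the weighted primal displacement, so (18) gives $m_k\le3\delta m_{k-1}$. In a downward epoch, (14) gives $m_k\le6\gamma_1m_{k-1}$. There are $2Z$ more upward than downward epochs, and $18\gamma_1\delta\le1/4$. Hence
$$m_{r-1}\le4^{-2Z}m_{s-1}\le\nu2^{-3Z},$$
and $r$ is terminal. $\square$

# C PROOFS FOR SECTION 3.2

## C.1 PROOF OF THEOREM 3.2

*Proof.* Write $a=\sin\phi$ with $0<\phi<\pi/2$, and use the normalized error
$$(u,v)=\big((x-b/a)/\sqrt\sigma,\ \sqrt\sigma\,(y-c/a)\big).$$
One PR step multiplies $(u,v)$ by $\cos2\phi\,I+\sin2\phi\,\mathcal J$, where $\mathcal J=\frac1{\cos\phi}\begin{bmatrix}a&1\\-1&-a\end{bmatrix}$ satisfies $\mathcal J^2=-I$. Summing a geometric series shows that an epoch of length $K$ multiplies the error by
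$$N_K=\frac{\sin K\phi}{K\sin\phi}\begin{bmatrix}\cos(K-1)\phi&\sin K\phi\\-\sin K\phi&\cos(K+1)\phi\end{bmatrix}=:\begin{bmatrix}-\alpha&\beta\\-\beta&-\alpha'\end{bmatrix}.$$
Let $(u',v')=N_K(u,v)$. After the update (3), the normalized error is proportional to
$$\big(u'\,|v'-v|,\ \ v'\,|u'-u|\big). \tag{19}$$
We identify opposite directions. Any initial direction can be obtained by choosing $(b,c)$.

**A divergent cycle.** Suppose that $\alpha=\beta>0$ and $\alpha'>0$ at $\phi=\phi_0$, and that $\alpha-\beta$ changes sign there. For $\phi$ near $\phi_0$ and small $s$, formula (19) maps the direction $(1,-s)$ to $(k,1)$ and then to $(1,-|h(s)|)$, where
$$k=\frac{(\alpha+\beta s)(\beta-(1+\alpha')s)}{(\beta-\alpha's)(1+\alpha+\beta s)},\qquad h(s)=\frac{(\alpha'+\beta k)((1+\alpha)k-\beta)}{(\beta-\alpha k)(1+\alpha'+\beta k)} .$$
The value $h(0)$ has the sign of $\alpha-\beta$. At $\phi_0$, differentiation gives $k'(0)=-(1+\beta)^{-2}$ and
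$$h'(0)=-\frac{\Theta}{\beta(1+\Theta)},\qquad\Theta:=\alpha'+\frac{\beta^2}{1+\beta}. \tag{20}$$

By the implicit function theorem, $h$ has a fixed point $s_*>0$ on the side of $\phi_0$ where $\alpha>\beta$, and $s_*\to0$ as $\phi\to\phi_0$. All displacements along this cycle of directions are nonzero. Over its two epochs, the unnormalized error $|y-c/a|$ is multiplied by
$$(\beta-\alpha's_*)(\alpha'+\beta k)/s_* .$$
This factor exceeds 2 when $\phi$ is close enough to $\phi_0$.

**Part (a).** Take $K=3$ and $\phi_0=3\pi/10$. The function $\sin3\phi+\cos2\phi$ has a simple zero there, with $\alpha=\beta\approx0.0393$ and $\alpha'\approx0.1030$. So the divergent cycle exists.

The merit $\widetilde R_t$ is $a\|N_t(u,v)\|$. As $\phi\to\phi_0$, the two directions of the cycle tend to $(1,0)$ and $(\beta/(1+\beta),1)$. The corresponding norms, rounded to two decimals, are as follows.

| Direction | $t=1$ | $t=2$ | $t=3$ |
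|---|---|---|---|
| $(1,0)$ | 1.29 | 0.66 | 0.06 |
| $(\beta/(1+\beta),1)$ | 0.91 | 0.81 | 0.11 |

Near $\phi_0$, the merit therefore decreases strictly along the cycle, and the first criterion in (7) first holds at $t=3$. The third criterion makes the first seven epochs have lengths $1,1,1,1,1,2,2$. In all later epochs it is inactive for $t\le2$.

It remains to enter the cycle after these seven epochs. It suffices to show that, for $K=1,2$, every direction is the image under (19) of a direction with both displacements nonzero. The displacement is $(I-N_K^{-1})(u',v')$, where
$$N_1^{-1}=\frac1{1-a^2}\begin{bmatrix}1-2a^2&-a\\a&1\end{bmatrix},\qquad N_2^{-1}=\frac1{1-a^2}\begin{bmatrix}1-4a^2&-2a\\2a&1\end{bmatrix}.$$
In both cases $I-N_K^{-1}$ is nonsingular and has no zero entry. For a target direction on an axis, take $(u',v')$ on that axis.

For a target $(\hat u,\hat v)$ in an open quadrant, consider the function
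$$|\hat u|\,|v'|\,|u'-u|-|\hat v|\,|u'|\,|v'-v|$$
of $(u',v')$. It has opposite signs on the two boundary rays of the quadrant, so it vanishes at an interior point. There the two displacements are both zero or both nonzero. Nonsingularity excludes the first case, and (19) is the target direction. Taking seven successive preimages gives the required $(b,c)$.

**Part (b).** The substitution $(u,v)\mapsto(v,-u)$ preserves (19) and exchanges $\alpha$ with $\alpha'$. Let $\phi_0$ be the largest number below $\pi/6$ of the form $(3+4i)\pi/(4K+2)$ with integer $i\ge0$. It exists for $K\ge5$ and is at least $\pi/14$, so $\sin\phi_0>1/5$.

At $\phi_0$, the function $\sin K\phi+\cos(K+1)\phi$ has a simple zero, $\alpha'=\beta\in(0,1)$, and
$$\frac\alpha\beta=\frac{\sin(\pi/4-3\phi_0/2)}{\sin(\pi/4+\phi_0/2)}\in(0,1).$$
So the divergent cycle exists, with the roles of $x$ and $y$ exchanged. In (20) we now have $\Theta<\beta(1+\beta)$. This implies $\Theta(1-\beta)<\beta$, that is, $|h'(0)|<1$.

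Fix $\phi$ close to $\phi_0$ on the appropriate side. Then $h$ maps a small closed interval around $s_*$ into its interior, and the growth factor exceeds 2 throughout that interval. Both properties persist under small changes of $\phi$. This gives a nonempty open set of data. $\square$

## C.2 PROOF OF PROPOSITION 3.2

*Proof.* The unique solution is $x=(\Omega,1)$, $y=\Omega$. Until $x_1$ reaches its upper bound, each iteration increases it by $2\sigma$. As long as $y\le\Omega$, the variable $x_2$ stays at zero and each iteration increases $y$ by $2/\sigma$. Restarting from an average only lowers these values.

With a constant penalty, one of $x_1$ and $y$ is therefore at most $2k$ after $k\le\Omega/4$ iterations. With $\sigma_0=1$, the two variables coincide during these iterations. Then $\Delta_x=\Delta_y$, and both (3) and the safeguards keep $\sigma=1$.

Finally, $\chi=\nu=1$ and $R=\sqrt{2\Omega^2+1}$, so Theorem 3.1 applies with $L=O(\log\Omega)$. $\square$
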